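\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}

\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\tT}{\ten T}\newcommand{\tS}{\ten S}\newcommand{\tX}{\ten X}
\newcommand{\tY}{\ten Y}\newcommand{\tZ}{\ten Z}\newcommand{\tW}{\ten W}
\newcommand{\tG}{\ten G}\newcommand{\tE}{\ten E}\newcommand{\tD}{\ten D}
\newcommand{\tH}{\ten H}\newcommand{\tV}{\ten V}\newcommand{\tN}{\ten N}
\newcommand{\tC}{\ten C}\newcommand{\tF}{\ten F}
\newcommand{\hT}{\widehat{\tT}}\newcommand{\hS}{\widehat{\tS}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bN}{\mathbf N}
\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}\newcommand{\bK}{\mathbf K}
\newcommand{\br}{\mathbf r}\newcommand{\be}{\mathbf e}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}\newcommand{\cI}{\mathcal I}
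\newcommand{\RR}{\mathbb R}\newcommand{\MM}{\mathbb M}\newcommand{\TT}{\mathbb T}
\newcommand{\JJ}{\mathbb J}\newcommand{\Sp}{\mathbb S}
\newcommand{\Binf}{\mathbb B_\infty^*}
\newcommand{\loss}{\mathfrak L}\newcommand{\fl}{\mathfrak l}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\dmin}{\underline{d}}\newcommand{\dmax}{\bar d}\newcommand{\rmax}{\bar r}
\newcommand{\kpr}{\mathsf k_{\mathsf{pr}}}
\newcommand{\Er}{\mathsf{Err}_{2\br}}\newcommand{\Ei}{\mathsf{Err}_{\infty}}
\newcommand{\Trim}{\mathsf{Trim}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\supn}[1]{\|#1\|_{\ell_\infty}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Low-rank plus Sparse\\ Tensor Estimation by Riemannian Optimization}
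\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cai, Li and Xia that Riemannian gradient descent with gradient pruning estimates a low-rank plus sparse tensor at a linear rate. The pruned gradient is written as an entry-wise multiple of the current error, plus a sparse tensor, plus noise. The tangent projection nearly removes the sparse tensor, so the contraction follows from the triangle inequality. One matrix inequality controls both the curvature of the Tucker manifold and the retraction. The only external results used are the Eckart--Young theorem and Weyl's inequality. The proof allows more outliers and longer steps than the original one. The printed theorem fails at the extremes of its ranges for the pruning level and the stepsize; we show this by an example and supply the corrections.
\end{abstract}

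\section{Introduction}
Multi-way data are often described by a latent tensor $\tT^*+\tS^*$, in which $\tT^*$ has small Tucker ranks and $\tS^*$ collects a small fraction of outlying entries. \citet{cai2023} proposed to estimate the pair by alternating a Riemannian gradient step for $\tT^*$ with a {\it gradient pruning} step for $\tS^*$. Their main result, Theorem~4.1 of that paper,\footnote{All statements and numbers quoted from \citet{cai2023} refer to the arXiv version of April 2022.} is deterministic. For any entry-wise loss that is locally strongly convex and smooth, it shows linear convergence up to an error determined by the gradient at the truth. Their guarantees for sub-Gaussian, heavy-tailed, Bernoulli and Poisson data all derive from it.

The original proof expands the squared error of a gradient step and estimates the resulting cross terms one by one. It also rests on seven technical lemmas. These import a curvature bound from \citet{cai2020}, expand the spectral projectors of the higher order singular value decomposition (HOSVD) in the infinite series of \citet{xia2019}, and compare aligned Tucker factors through Wedin's theorem. We know of no other proof. The related analyses of \citet{yi2016} and \citet{zhang2018} treat matrices under the square loss, while \citet{dong2022} and \citet{shen2023} treat tensors by different algorithms.

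In this paper, we replace the expansion by an identity. Let $\tE$ be the current low-rank error, $\tG$ the gradient after pruning and $\tG^*$ the gradient at the truth. Since the loss is entry-wise,
\begin{equation}\label{eq:idea}
\tG=\tH\circ\tE+\tD+\tG^*,
\end{equation}
where $\circ$ is the entry-wise product, the entries of $\tH$ lie between the convexity and smoothness constants $b_l$ and $b_u$, and $\tD$ is sparse. A step along the first term contracts every entry of $\tE$. The tensor $\tD$ need not be small compared with $\tE$, because a sparse tensor is almost orthogonal to an incoherent tangent space. What remains is to show that curvature and retraction have only second order effects.

\subsection{Our Contributions}
We prove the convergence theorem from (\ref{eq:idea}) and five short lemmas, all proved here. The algorithm is unchanged, and the order of the tensor and the loss are as general as in \citet{cai2023}. No step compares the singular vectors of two tensors. Table~\ref{tab:compare} summarizes the differences.

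\begin{table}[h]
\centering\small
\begin{tabular}{l||l|l}
\hline
 & \citet{cai2023} & This paper\\
\hline\hline
Gradient step & bounds on cross terms & (\ref{eq:idea}) and the triangle inequality\\
Curvature & cited lemma & Eckart--Young\\
HOSVD retraction & series for spectral projectors & Eckart--Young\\
Error on sparse sets & factor alignment, Wedin's theorem & Cauchy--Schwarz\\
\hline
Outlier fraction $\alpha$ & $\lesssim(\mu_1\kappa_0)^{-4m}\rmax^{-m}\kappa^{-4}$ & $\lesssim(\mu_1^2\kappa_0^2\rmax)^{-(m-1)}\kappa^{-2}$ at $\gamma=1$\\
Over-pruning factor & $\gamma-1\gtrsim\kappa^4$ & $\gamma\ge1$\\
Best contraction factor & $1-0.0256\,\kappa^{-4}$ & $1-0.5\,\kappa^{-1}$\\
\hline
\end{tabular}
\caption{The two proofs and their conditions. Here $\kappa=b_u/b_l$; the other symbols are defined in Sections~\ref{sec:notation}--\ref{sec:method}.}
\label{tab:compare}
\end{table}

Theorem~\ref{thm:main} states what the argument naturally gives. Corollary~\ref{cor:clx} recovers the theorem of \citet{cai2023} in its original parametrization, with two corrections. The printed statement does not account for the size of the over-pruning factor $\gamma$, and it claims too fast a rate for the shortest steps it allows. Example~\ref{ex:counter} shows that it is false in both respects. The original proof needs both corrections as well.

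\subsection{Notations and Preliminaries}\label{sec:notation}
We keep the notations of \citet{cai2023}. Tensors belong to $\RR^{d_1\times\cdots\times d_m}$ with $m\ge2$, and $[\tX]_\omega$ is the entry at $\omega=(i_1,\dots,i_m)$. Put $d^*=d_1\cdots d_m$, $d_j^-=d^*/d_j$, $\dmax=\max_jd_j$ and $\dmin=\min_jd_j$. A {\it mode-$j$ slice} is obtained by fixing $i_j$. These slices form the rows of the matricization $\cM_j(\tX)\in\RR^{d_j\times d_j^-}$, and the product $\times_j$ is defined by $\cM_j(\tX\times_j\bK)=\bK\cM_j(\tX)$. An index set $\Omega$ is {\it $a$-sparse} if, for every $j$, it has at most $ad_j^-$ elements in each mode-$j$ slice. The operator $\cP_\Omega$ sets the entries outside $\Omega$ to zero.

For $\br=(r_1,\dots,r_m)$, let $\rmax=\max_jr_j$ and let $\MM_\br$ consist of the tensors with ${\rm rank}\,\cM_j(\tX)\le r_j$ for all $j$. Such a tensor has a Tucker decomposition $\tX=\tC\times_1\bU_1\cdots\times_m\bU_m$, whose factors $\bU_j\in\RR^{d_j\times r_j}$ have orthonormal columns. The factors define commuting orthogonal projections $\cP_j\tZ=\tZ\times_j\bU_j\bU_j^\top$. With $\cP_{<j}=\cP_1\cdots\cP_{j-1}$ and $\cP_{<1}=\cI$, set
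\begin{equation}\label{eq:Q}
\cQ_0=\cP_1\cdots\cP_m,\qquad \cQ_j=\cP_{<j}(\cI-\cP_j),\quad 1\le j\le m.
\end{equation}
These are mutually orthogonal projections, and their sum telescopes to the identity $\cI$.

Write $\sigma_i(\cdot)$ for the $i$-th largest singular value. The Eckart--Young theorem states that $\min_{{\rm rank}\,\bB\le r}\fro{\bA-\bB}^2=\sum_{i>r}\sigma_i(\bA)^2$, attained by the truncated SVD. Weyl's inequality gives $|\sigma_i(\bA)-\sigma_i(\bB)|\le\fro{\bA-\bB}$.

\section{Low-rank plus Sparse Tensor Model}\label{sec:model}
Let $\Sp_a$ be the set of tensors with $a$-sparse support. The unknowns are $\tT^*\in\MM_\br$ and $\tS^*\in\Sp_\alpha$, and $\Omega^*$ is the support of $\tS^*$. The data enter only through a differentiable entry-wise loss $\loss(\tX)=\sum_\omega\fl_\omega([\tX]_\omega)$. The signal strength and the condition number are
\[
\lam=\min_j\sigma_{r_j}(\cM_j(\tT^*))>0,\qquad \kappa_0=\lam^{-1}\max_j\sigma_1(\cM_j(\tT^*)),
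\]
so that $\lam\le\fro{\tT^*}\le\sqrt{r_j}\,\kappa_0\lam$ for every $j$.

\begin{assumption}[Spikiness]\label{as:spiky}
$\supn{\tT^*}\le\mu_1\fro{\tT^*}/\sqrt{d^*}$.
\end{assumption}

Necessarily $\mu_1\ge1$. We call a tensor in $\MM_\br$ {\it incoherent} if it has Tucker factors with
\begin{equation}\label{eq:incoh}
\|\be_i^\top\bU_j\|_{\ell_2}\le2\mu_1\kappa_0\sqrt{r_j/d_j}\qquad\text{for all }i,j.
\end{equation}
This is the $(2\mu_1\kappa_0)^2$-incoherence of \citet{cai2023}. We write $\nu=(4\mu_1^2\kappa_0^2\rmax)^{m-1}$.

\section{Estimation by Non-convex Optimization}\label{sec:method}
We recall the algorithm of \citet{cai2023}.

\subsection{Riemannian Gradient Descent}
At a tensor $\tX=\tC\times_1\bU_1\cdots\times_m\bU_m$ of Tucker ranks exactly $\br$, the tangent space $\TT$ of $\MM_\br$ consists of the sums
\begin{equation}\label{eq:tangent}
\tC'\times_1\bU_1\cdots\times_m\bU_m+\sum_{j=1}^m\tC\times_{k\ne j}\bU_k\times_j\bW_j,\qquad \bU_j^\top\bW_j=\mathbf0,
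\end{equation}
with $\tC'$ arbitrary. The $m+1$ summands lie in the ranges of $\cQ_0,\dots,\cQ_m$ respectively. Also $\tX\in\TT\subset\MM_{2\br}$. Let $\cP_\TT$ be the orthogonal projection onto $\TT$, and let $\cP_\TT^\perp=\cI-\cP_\TT$.

A tensor $\tW$ is returned to $\MM_\br$ in two stages. First its entries are clipped to $[-\theta,\theta]$, where $\theta=\frac87\mu_1\fro{\tW}/\sqrt{d^*}$; call the result $\tY$. Then $\Trim(\tW)=\cQ_0\tY$, where (\ref{eq:Q}) is formed with the top $r_j$ left singular vectors $\bU_j$ of $\cM_j(\tY)$. The second stage is the HOSVD.

\subsection{Gradient Pruning}
Fix $\gamma\ge1$ with $\gamma\alpha\le1$, and $\kpr\in(0,\infty]$. Order the indices of a tensor $\tZ$ by decreasing $|[\tZ]_\omega|$. Ties are broken by any fixed rule, a convention that is needed for the output to be sparse. The first $\lfloor\gamma\alpha d_j^-\rfloor$ indices of a mode-$j$ slice are its {\it leading} indices. The {\it active set} of $\tZ$ consists of the indices that are leading in all $m$ of their slices. It is $\gamma\alpha$-sparse.

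Given $\tX$, let $\JJ$ be the active set of $\nabla\loss(\tX)$. The tensor $\hS=\mathsf{Prune}(\tX)$ vanishes outside $\JJ$, and
\begin{equation}\label{eq:prune}
[\tX+\hS]_\omega\in\mathop{\rm arg\,min}_{|x|\le\kpr}|\fl'_\omega(x)|\qquad\text{for }\omega\in\JJ.
\end{equation}
As in the original paper, these minima are taken to be attained.

\begin{algorithm}[h]
\caption{Riemannian Gradient Descent with Gradient Pruning \citep{cai2023}}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} $\hT_0\in\MM_\br$, stepsize $\beta$, parameters $\alpha,\gamma,\mu_1,\kpr$
\FOR{$l=0,1,2,\dots$}
\STATE $\hS_l=\mathsf{Prune}(\hT_l)$
\STATE $\tW_l=\hT_l-\beta\,\cP_{\TT_l}\nabla\loss(\hT_l+\hS_l)$, where $\TT_l$ is the tangent space at $\hT_l$
\STATE $\hT_{l+1}=\Trim(\tW_l)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence and Statistical Guarantees}\label{sec:theory}
The loss has to be regular only on the neighbourhood
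\[
\Binf=\big\{\tT+\tS:\ \tT\in\MM_\br,\ \tS\in\Sp_{\gamma\alpha},\ \supn{\tT+\tS-\tT^*-\tS^*}\le\mathsf k_0+\kpr+\supn{\tS^*}\big\},
\]
where $\mathsf k_0=2^m\sqrt m\,\mu_1^{2m}(\rmax/\dmin)^{(m-1)/2}\lam$. This is the neighbourhood of \citet{cai2023}, with their large constant made explicit. The next condition is their Assumption~3. Their Assumption~2 is not needed.

\begin{assumption}[Regularity of the loss]\label{as:loss}
There are $0<b_l\le b_u$ such that, for all $\tX,\tZ\in\Binf$ and all $\omega$,
\[
[\nabla\loss(\tX)-\nabla\loss(\tZ)]_\omega=h\,[\tX-\tZ]_\omega\qquad\text{for some }h=h(\tX,\tZ,\omega)\in[b_l,b_u].
\]
\end{assumption}

Let $\tG^*=\nabla\loss(\tT^*+\tS^*)$. The statistical error is measured by
\[
\Er=\sup_{\tZ\in\MM_{2\br},\ \fro{\tZ}\le1}\inp{\tG^*}{\tZ},\qquad
\Ei=\max\Big\{\supn{\tG^*},\ \min_{\supn{\tZ}\le\kpr}\supn{\nabla\loss(\tZ)}\Big\}.
\]
Throughout, $\kappa=b_u/b_l$, $n=|\Omega^*|+\gamma\alpha d^*$ and $c=(64m)^{-2}$.

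\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:spiky} and \ref{as:loss} hold, let $\gamma\ge1$ and $0<\beta\le1/(2b_u)$, and put $\rho=\beta b_l$ and $R=c\lam\min\{\rho,\kappa_0^{-m}\}$. Assume
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Initialization: $\hT_0$ is incoherent and $\fro{\hT_0-\tT^*}\le R$;
\item Signal-to-noise ratio: $\Er+\sqrt n\,\Ei\le b_lR/8$;
\item Sparsity condition: $\max\{\gamma,\kappa^2\}\,\alpha\nu\le c$.
\end{enumerate}
Then the iterates of Algorithm~\ref{alg:main} satisfy, for all $l\ge0$,
\begin{align}
\fro{\hT_{l+1}-\tT^*}^2&\le(1-\rho)\fro{\hT_l-\tT^*}^2+11\beta b_l^{-1}\big(\Er^2+n\Ei^2\big),\label{eq:T}\\
\fro{\hS_l-\tS^*}^2&\le9m\big(\kappa^2/\gamma+\gamma\alpha\nu\big)\fro{\hT_l-\tT^*}^2+12\,b_l^{-2}n\Ei^2,\label{eq:S}\\
\fro{\hT_l-\tT^*}^2&\le(1-\rho)^l\fro{\hT_0-\tT^*}^2+11\,b_l^{-2}\big(\Er^2+n\Ei^2\big).\label{eq:total}
\end{align}
\end{theorem}

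The theorem of Cai, Li and Xia follows by substituting their parameters.

\begin{corollary}[Theorem 4.1 of \citealp{cai2023}, corrected]\label{cor:clx}
Let Assumptions~\ref{as:spiky} and \ref{as:loss} hold with $0.36\,b_lb_u^{-2}\le1$ and $\kappa\le0.4\,\delta^{-1/2}$ for some $\delta\in(0,1]$. Let $\gamma>1$ and $\beta\in[0.005\,b_lb_u^{-2},\,0.36\,b_lb_u^{-2}]$, and put $\tau=\rmax^{-1/2}\min\{\delta^2,\kappa_0^{-2m}\}$. For small $c_1,c_2,c_3>0$ depending only on $m$, assume
\begin{enumerate}[label=(\alph*$'$),itemsep=0pt]
\item Initialization: $\hT_0$ is incoherent and $\fro{\hT_0-\tT^*}\le c_1\tau\lam$;
\item Signal-to-noise ratio: $\Er+(b_u+1)b_l^{-1}\sqrt n\,\Ei\le c_2\tau\lam$;
\item Sparsity condition: $\alpha\le c_3\big((\mu_1\kappa_0)^{4m}\rmax^m\kappa^4\big)^{-1}$;
\item Pruning level: $\gamma\alpha\nu\le c$, which follows from (c\/$'$) if $\gamma\le1+4m\kappa^4$.
\end{enumerate}
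Put $q=\min\{\delta^2,\beta b_l\}$, $\Xi=6\delta^{-1}\Er^2+4b_l^{-2}n\Ei^2$ and $C_m=9m\,4^{m-1}$. Then, for all $l\ge0$,
\begin{align*}
\fro{\hT_{l+1}-\tT^*}^2&\le(1-q)\fro{\hT_l-\tT^*}^2+\Xi,\\
\fro{\hS_l-\tS^*}^2&\le C_m\kappa^2\Big(\frac1{\gamma-1}+(\mu_1\kappa_0)^{4m}\rmax^m\gamma\alpha\Big)\fro{\hT_l-\tT^*}^2+12\,b_l^{-2}n\Ei^2,\\
\fro{\hT_l-\tT^*}^2&\le(1-q)^l\fro{\hT_0-\tT^*}^2+\Xi/\delta^2.
\end{align*}
\end{corollary}

\textit{Remarks on the conditions of Corollary~\ref{cor:clx}}.
The printed theorem has some hypotheses that we have dropped, including a lower bound on $\gamma$. Otherwise it differs from the corollary in two respects.

The first is the dependence on $\gamma$. The printed theorem has no condition (d$'$), and it has $\alpha$ in place of $\gamma\alpha$ in the coefficient of the sparse bound. Its proof applies Lemma~13.8 of that paper, a statement on $\alpha$-sparse sets, to the support of $\hS_l$, which is only $\gamma\alpha$-sparse. Repairing that step puts $\gamma\alpha$ into the sparse bound and also into (c$'$), which is more restrictive than (d$'$). If $\gamma$ is bounded in terms of $m$, this correction only changes constants.

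The second is the rate, which is printed with $\delta^2$ in place of $q$. We have $q=\delta^2$ whenever $\beta\ge0.0256\,b_lb_u^{-2}$ or $\delta\le1/32$, and $q\ge\delta^2/6$ always; see (\ref{eq:params}). The original proof uses the inequality $1-1.84\beta b_l+5\beta^2b_u^2\le1-\delta$. As $\delta\le0.16$, that inequality already forces $q=\delta^2$.

The following example shows that the printed statement needs both corrections.

\begin{example}\label{ex:counter}
Let all $d_j$ equal a multiple of an integer $p\ge1$, and let $\gamma\alpha=1/p$. Take the all-ones tensor $\tT^*$, $\tS^*=\mathbf0$, $\loss(\tX)=\frac12\fro{\tX-\tT^*}^2$, $\kpr=2$ and $\hT_0=(1+t)\tT^*$. Then $\rmax=\mu_1=\kappa_0=b_l=b_u=1$ and $\Er=\Ei=0$. All printed hypotheses hold with $\delta=0.16$ once $t>0$ and $\alpha$ are small.

Break ties in favour of $\JJ=\{\omega:p\text{ divides }i_1+\dots+i_m\}$. This set fills exactly a fraction $1/p$ of every slice, so it is the active set, and $\hS_0=-t\mathbf1_\JJ$. Tangent vectors are sums of functions of one index, so $\cP_\TT\mathbf1_\JJ=\tT^*/p$. Trimming fixes multiples of $\tT^*$. Hence, by induction,
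\[
\hT_l-\tT^*=(1-\beta+\beta/p)^l\,t\,\tT^*,\qquad\fro{\hS_l-\tS^*}^2=\gamma\alpha\fro{\hT_l-\tT^*}^2.
\]
For $p=1$ the iterates do not move, so some upper bound on $\gamma\alpha$ is necessary. For any fixed $p$, the printed coefficient $O((\gamma-1)^{-1}+\alpha)$ of the sparse bound tends to zero with $\alpha$, whereas the true coefficient is $1/p$. For $\beta=0.005$ and any $p$, each step multiplies the squared error by more than $0.99$, whereas $1-\delta^2=0.9744$. If all tied indices are kept instead, the iteration behaves as for $p=1$ and the same failures occur.
\end{example}

\textit{Comparison with existing literature}.
Several ingredients are known. Lemma~\ref{lem:matrix} expresses the local concavity coefficient $1/(2\sigma_r)$ of the rank constraint found by \citet{barber2018}; the underlying idea is the reach of \citet{federer1959}. The splitting (\ref{eq:Q}) is standard in the error analysis of the HOSVD \citep{vannieuwenhoven2012}. Bounds like Lemma~\ref{lem:curv} appear in \citet{cai2020} and in \citet{luo2021}, who combine that splitting with subspace perturbation. The incoherence argument in Lemma~\ref{lem:trim} is that of \citet{cai2023}. The near-orthogonality of sparse matrices and tangent spaces goes back to \citet{chandrasekaran2011}. Lemmas~\ref{lem:sparse} and \ref{lem:count} adapt matrix arguments of \citet{yi2016}; the latter also sharpens the count in \citet{cai2023} so that $\gamma=1$ is allowed. What we add is the use of (\ref{eq:idea}) for the pruned step, the derivation of both geometric estimates from Lemma~\ref{lem:matrix}, and the use of (\ref{eq:Q}) in place of factor alignment.

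\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:main}}
We show by induction that $\hT_l$ is incoherent and within distance $R$ of $\tT^*$, and obtain (\ref{eq:T}) and (\ref{eq:S}) along the way. The case $l=0$ is (a). Assume the claim for $l$. Since $R<\lam$, the Tucker ranks of $\hT_l$ are exactly $\br$. Let $\TT$ be its tangent space and $\JJ$ the active set of $\nabla\loss(\hT_l)$, and write
\[
\tE=\hT_l-\tT^*,\qquad e=\fro{\tE},\qquad\tG=\nabla\loss(\hT_l+\hS_l),\qquad\Omega=\Omega^*\cup\JJ,\qquad\eta=\sqrt{3m\gamma\alpha\nu}.
\]
The set $\Omega$ is $2\gamma\alpha$-sparse and $|\Omega|\le n$. Lemma~\ref{lem:sparse} gives
\begin{equation}\label{eq:eta}
\fro{\cP_\Omega\tV}\le\eta\fro{\tV}\qquad\text{for }\tV\in\TT\text{ and for }\tV=\tE.
\end{equation}

\paragraph{Step 0: $\hT_l$ and $\hT_l+\hS_l$ belong to $\Binf$.}
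A single index is $\dmin^{-(m-1)}$-sparse and $e\le\kappa_0^{-m}\lam$, so Lemma~\ref{lem:sparse} gives $\supn{\tE}\le\mathsf k_0$. This settles $\hT_l$, and the entries of $\hT_l+\hS_l$ outside $\JJ$. The entries on $\JJ$ have modulus at most $\kpr$, so it suffices to check that $\supn{\tT^*}\le\mathsf k_0$ when $\JJ\ne\emptyset$. In that case $1\le\gamma\alpha d_1^-\le\dmax^{\,m-1}/\nu$ by (c). Hence $\dmax\ge\mu_1^2\kappa_0^2\rmax$, and
$\supn{\tT^*}\le\mu_1\kappa_0\lam\sqrt{\rmax/d^*}\le\lam\,\dmin^{-(m-1)/2}\le\mathsf k_0$.

\paragraph{Step 1: bounding $\fro{\hS_l-\tS^*}$.}
Outside $\Omega^*$, Assumption~\ref{as:loss} gives $|[\nabla\loss(\hT_l)]_\omega|\le b_u|[\tE]_\omega|+\Ei$. The tensors $\tG$ and $\nabla\loss(\hT_l)$ agree outside $\JJ$, so Lemma~\ref{lem:count} yields
\[
\sum_{\omega\in\Omega^*\setminus\JJ}\big(|[\tG]_\omega|-\Ei\big)_+^2\le\frac{2m}{\gamma}\,b_u^2e^2.
\]
On $\JJ$ we have $|[\tG]_\omega|\le\Ei$ by (\ref{eq:prune}). Together with $\supn{\tG^*}\le\Ei$, this gives
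\begin{equation}\label{eq:resid}
\fro{\cP_\Omega(\tG-\tG^*)}\le b_u\sqrt{2m/\gamma}\;e+2\sqrt n\,\Ei.
\end{equation}
The tensor $\hS_l-\tS^*$ is supported on $\Omega$, and $b_l|[\tE+\hS_l-\tS^*]_\omega|\le|[\tG-\tG^*]_\omega|$ by Assumption~\ref{as:loss}. By (\ref{eq:eta}) and (\ref{eq:resid}),
\[
\fro{\hS_l-\tS^*}\le\eta e+\kappa\sqrt{2m/\gamma}\;e+2b_l^{-1}\sqrt n\,\Ei.
\]
Squaring with $(x+y+z)^2\le3(x^2+y^2+z^2)$ proves (\ref{eq:S}).

\paragraph{Step 2: bounding $\fro{\tW_l-\tT^*}$.}
Outside $\Omega$ both sparse tensors vanish, so $[\tG-\tG^*]_\omega=[\tH]_\omega[\tE]_\omega$ with $[\tH]_\omega\in[b_l,b_u]$. On $\Omega$, set $[\tH]_\omega=b_l$. Then (\ref{eq:idea}) holds with $\tD=\cP_\Omega(\tG-\tG^*-b_l\tE)$, and therefore
\begin{equation}\label{eq:key}
\tW_l-\tT^*=\cP_\TT(\tE-\beta\tH\circ\tE)+\cP_\TT^\perp\tE-\beta\cP_\TT\tG^*-\beta\cP_\TT\tD.
\end{equation}
The first term has norm at most $(1-\rho)e$, since $0\le1-\beta[\tH]_\omega\le1-\rho$. The second has norm at most $\sqrt m\,e^2/\lam\le\rho e/16$, by Lemma~\ref{lem:curv} and $e\le c\rho\lam$. The third has norm at most $\beta\Er$, since $\TT\subset\MM_{2\br}$. For the fourth, (\ref{eq:eta}) gives
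$\fro{\cP_\TT\tD}^2=\inp{\tD}{\cP_\Omega\cP_\TT\tD}\le\eta\fro{\tD}\fro{\cP_\TT\tD}$. Thus, by (\ref{eq:resid}),
\[
\beta\fro{\cP_\TT\tD}\le\beta\eta\fro{\tD}\le\big(\eta+\eta\kappa\sqrt{2m/\gamma}\big)\rho e+2\eta\beta\sqrt n\,\Ei\le\rho e/16+\beta\sqrt n\,\Ei,
\]
because (c) bounds the bracket by $\sqrt{3mc}+m\sqrt{6c}\le1/16$. With $\Delta=\Er+\sqrt n\,\Ei$, the four bounds add up to
\begin{equation}\label{eq:W}
\fro{\tW_l-\tT^*}\le(1-7\rho/8)\,e+\beta\Delta.
\end{equation}

\paragraph{Step 3: bounding $\fro{\hT_{l+1}-\tT^*}$.}
Condition (b) reads $\beta\Delta\le\rho R/8$, so the right side of (\ref{eq:W}) is at most $R\le c\rho\lam$. By Lemma~\ref{lem:trim}, $\hT_{l+1}$ is incoherent and
\[
\fro{\hT_{l+1}-\tT^*}\le(1+\rho/8)\fro{\tW_l-\tT^*}\le(1-3\rho/4)\,e+\tfrac98\beta\Delta\le R.
\]
This closes the induction. Since $\rho\le1/2$, we have $(1-3\rho/4)^2\le(1-\rho)(1-\rho/4)$. The inequality $(x+y)^2\le x^2/(1-\rho/4)+4y^2/\rho$ now gives
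\[
\fro{\hT_{l+1}-\tT^*}^2\le(1-\rho)e^2+\tfrac{81}{16}\beta b_l^{-1}\Delta^2.
\]
This implies (\ref{eq:T}), and summing a geometric series gives (\ref{eq:total}).\qed

\subsection{Proof of Corollary~\ref{cor:clx}}
The hypotheses on $b_l,b_u,\delta$ and $\beta$ give
\begin{equation}\label{eq:params}
\delta\le0.16\kappa^{-2},\qquad\beta\le\min\{1,0.36/b_u\},\qquad\delta/32\le\rho\le0.36,\qquad b_l\ge0.36\kappa^{-2}\ge9\delta/4.
\end{equation}
Hence both $R$ and $b_lR$ are at least $c\lam\min\{\delta,\kappa_0^{-m}\}^2/32\ge c\tau\lam/32$. So (a$'$) and (b$'$) imply (a) and (b) if $c_1=c/32$ and $c_2=c/256$. With $c_3=4^{1-m}c/(5m)$, condition (c$'$) gives $5m\kappa^4\alpha\nu\le c$. This proves the claim made in (d$'$) and, together with (d$'$), condition (c). The conclusions now follow from (\ref{eq:T})--(\ref{eq:total}), because $q\le\rho$ and (\ref{eq:params}) shows that both $11\beta/b_l$ and $11\delta^2/b_l^2$ are at most $\min\{6\delta^{-1},4b_l^{-2}\}$.\qed

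\section{Technical Lemmas}
Assumption~\ref{as:spiky} is in force throughout this section.

\begin{lemma}[Normal directions of low-rank matrices]\label{lem:matrix}
Let $\bA$ have rank $r$ and $\bB$ have rank at most $r$. If $\bA^\top\bN=\mathbf0$ and $\bN\bA^\top=\mathbf0$, then
\[
\inp{\bN}{\bB}\le\frac{\fro{\bN}\,\fro{\bA-\bB}^2}{2\sigma_r(\bA)}.
\]
\end{lemma}
\begin{proof}
Assume $\bN\ne\mathbf0$ and let $t=\sigma_r(\bA)/\fro{\bN}$. The nonzero singular values of $\bA+t\bN$ are those of $\bA$ together with those of $t\bN$, and the latter are at most $\sigma_r(\bA)$. By Eckart--Young and $\inp{\bN}{\bA}=0$,
\[
t^2\fro{\bN}^2\le\fro{\bA+t\bN-\bB}^2=\fro{\bA-\bB}^2-2t\inp{\bN}{\bB}+t^2\fro{\bN}^2.\qedhere
\]
\end{proof}

\begin{lemma}[Curvature]\label{lem:curv}
Let $\tX\in\MM_\br$ satisfy $e=\fro{\tX-\tT^*}\le\lam/2$, and let $\TT$ be its tangent space. Then $\fro{\cP_\TT^\perp(\tX-\tT^*)}\le\sqrt m\,e^2/\lam$.
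\end{lemma}
\begin{proof}
Form (\ref{eq:Q}) with the factors of $\tX$, and let $\tN=\cP_\TT^\perp\tT^*=\cP_\TT^\perp(\tT^*-\tX)$. Then $\cQ_0\tN=\mathbf0$, as the range of $\cQ_0$ lies in $\TT$. For $j\ge1$, put $\bA=\cM_j(\tX)$ and $\bN=\cM_j(\cQ_j\tN)$. The columns of $\bN$ are orthogonal to $\bU_j$, so $\bA^\top\bN=\mathbf0$. For every square matrix $\bK$ we have $\cQ_j(\tX\times_j\bK)\in\TT$ by (\ref{eq:tangent}), so $\inp{\bN}{\bK\bA}=0$. Thus $\bN\bA^\top=\mathbf0$. Weyl's inequality gives $\sigma_{r_j}(\bA)\ge\lam/2$, and Lemma~\ref{lem:matrix} with $\bB=\cM_j(\tT^*)$ yields
\[
\fro{\tN}^2=\sum_{j=1}^m\inp{\cQ_j\tN}{\tT^*}\le\frac{e^2}{\lam}\sum_{j=1}^m\fro{\cQ_j\tN}\le\frac{\sqrt m\,e^2}{\lam}\fro{\tN}.\qedhere
\]
\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
If $w=\fro{\tW-\tT^*}\le\lam/8$, then $\Trim(\tW)$ is incoherent and
\[
\fro{\Trim(\tW)-\tT^*}\le w+4m^2w^2/\lam.
\]
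In particular, taking $\tW=\tT^*$ shows that $\tT^*$ is incoherent.
\end{lemma}
\begin{proof}
Let $\theta$, $\tY$ and $\bU_j$ be as in the definition of $\tX=\Trim(\tW)=\cQ_0\tY$. Since $\frac78\fro{\tT^*}\le\fro{\tW}\le\frac98\fro{\tT^*}$, we have $\supn{\tT^*}\le\theta\le\frac97\mu_1\fro{\tT^*}/\sqrt{d^*}$. Clipping therefore moves no entry away from $\tT^*$. So $\fro{\tY-\tT^*}\le w$, and $\sigma_{r_j}(\cM_j(\tY))\ge7\lam/8$ by Weyl's inequality. Incoherence follows from
\[
\|\be_i^\top\bU_j\|_{\ell_2}\le\frac{\|\be_i^\top\cM_j(\tY)\|_{\ell_2}}{\sigma_{r_j}(\cM_j(\tY))}\le\frac{8\theta\,(d_j^-)^{1/2}}{7\lam}\le\frac{72}{49}\,\mu_1\kappa_0\sqrt{r_j/d_j}.
\]

Let $s=\fro{\tY-\tX}$. The norm of $(\cI-\cP_j)\tY=(\cI-\cP_j)(\tY-\tX)$ is at most $s$, and it is at most $w$ by Eckart--Young. In particular $s^2=\sum_{j\ge1}\fro{\cQ_j\tY}^2\le mw^2$. Take
\[
\bA=\cM_j(\cP_j\tY),\qquad\bN=\cM_j((\cI-\cP_j)\tY),\qquad\bB=\cM_j(\cP_{<j}\tT^*).
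\]
Here $\bA$ and $\bN$ are the head and the tail of an SVD and ${\rm rank}\,\bB\le r_j$, so Lemma~\ref{lem:matrix} applies. The commuting projections $\cP_j$ and $\cP_{<j}$ both fix $\tX$, and their difference has norm at most one. Hence
\[
\fro{\bA-\bB}=\fro{(\cP_j-\cP_{<j})(\tY-\tX)+\cP_{<j}(\tY-\tT^*)}\le s+w\le2\sqrt m\,w,
\]
and the lemma gives $\inp{\cQ_j\tY}{\tT^*}=\inp{\bN}{\bB}\le4msw^2/\lam$. Since $\tY-\tX=\sum_{j\ge1}\cQ_j\tY$ is orthogonal to $\tX$,
\[
\fro{\tX-\tT^*}^2=\fro{\tY-\tT^*}^2-s^2+2\inp{\tY-\tX}{\tT^*}\le w^2-s^2+\frac{8m^2sw^2}{\lam}\le w^2+\Big(\frac{4m^2w^2}{\lam}\Big)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Mass on a sparse set]\label{lem:sparse}
Let $\tX$ be incoherent with Tucker ranks $\br$ and tangent space $\TT$, and let $\Omega$ be $a$-sparse. If $\tV\in\TT$ or $\tV=\tX-\tT^*$, then
$\fro{\cP_\Omega\tV}^2\le(m+1)\,a\nu\fro{\tV}^2$.
\end{lemma}
\begin{proof}
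Suppose first that, for some $j$ and every $k\ne j$, the columns of $\cM_k(\tZ)$ lie in the span of an orthonormal matrix satisfying (\ref{eq:incoh}). Each mode-$j$ slice of $\tZ$ then lies in the span of the Kronecker product of these $m-1$ matrices. That product has orthonormal columns, and its rows have squared norm at most $\nu/d_j^-$. By Cauchy--Schwarz, each squared entry of $\tZ$ is at most $\nu/d_j^-$ times the squared norm of its slice. Summing over $\Omega$ gives $\fro{\cP_\Omega\tZ}^2\le a\nu\fro{\tZ}^2$.

Now form (\ref{eq:Q}) with the factors of $\tX$. Each $\cQ_j\tV$ is a tensor of the kind just treated. This is clear for $j=0$, and follows from (\ref{eq:tangent}) for $\tV\in\TT$. For $\tV=\tX-\tT^*$ and $j\ge1$ we have $\cQ_j\tV=-\cQ_j\tT^*$. Here we use the factors of $\tX$ in the modes $k<j$, and those of $\tT^*$, which is incoherent by Lemma~\ref{lem:trim}, in the modes $k>j$. Therefore
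$\fro{\cP_\Omega\tV}\le\sqrt{a\nu}\sum_{j=0}^m\fro{\cQ_j\tV}\le\sqrt{(m+1)a\nu}\,\fro{\tV}$.
\end{proof}

\begin{lemma}[Outliers missed by pruning]\label{lem:count}
Let $\JJ$ be the active set of $\tZ$, and suppose that $|[\tZ]_\omega|\le|[\tF]_\omega|+z$ for all $\omega\notin\Omega^*$. Then
\[
\sum_{\omega\in\Omega^*\setminus\JJ}\big(|[\tZ]_\omega|-z\big)_+^2\le\frac{2m}{\gamma}\fro{\tF}^2.
\]
\end{lemma}
\begin{proof}
Put $f_\omega=(|[\tZ]_\omega|-z)_+^2$. Consider a slice with $k$ leading indices and $s$ indices of $\Omega^*$, of which $p\ge1$ are not leading. Since $\Omega^*$ is $\alpha$-sparse, $k\ge\lfloor\gamma s\rfloor\ge\max\{s,\gamma s/2\}$. As $p\le s\le k$, the number of leading indices outside $\Omega^*$ is
\[
k-s+p\ge pk/s\ge\gamma p/2.
\]
If $\omega'$ is one of them and $\omega$ is one of the $p$ missed indices, then $f_\omega\le f_{\omega'}\le[\tF]_{\omega'}^2$. So the sum of $f_\omega$ over the missed indices is at most $2/\gamma$ times the squared norm of this slice of $\tF$. Every index in $\Omega^*\setminus\JJ$ is missed in at least one slice. Summing over all slices of all $m$ modes completes the proof.
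\end{proof}

\end{document}
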